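\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}

\begin{document}
\title{First and second-order alignment models with unbounded time delays: a logarithmic threshold and the constant $12/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hegselmann-Krause model on a strongly connected digraph, with a positive, bounded, continuous influence function, communication failures subject to a Persistence Excitation Condition, and pair-dependent delays that may grow in time. The borderline growth is logarithmic: delays of size at most $c\log t$ never prevent consensus if $c$ is small, and some of them do if $c$ is large. For universal interaction we compute the critical $c$ for every number $N$ of agents. When the total coupling is normalized to one, it is not monotone in $N$ and tends to $12/7$. With the same normalization, no regular undirected network tolerates $c>12/7$, and sufficiently good expanders come arbitrarily close to this value. For delays asymptotic to $c_{ij}\log t$, with $c_{ij}>0$, we find the threshold on every strongly connected digraph. The behavior exactly at the thresholds is not decided. We also obtain flocking for the Cucker-Smale model with logarithmic delays, when the influence function decays slowly enough.
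\end{abstract}

\section{Introduction}
The Hegselmann-Krause model \cite{HK} and the Cucker-Smale model \cite{CS} describe agents that adjust their opinions, or their velocities, toward those of their neighbors. The basic question is whether the group ends up in agreement.

Information takes time to travel, so the agents react to outdated states of their neighbors. It is now well understood that bounded transmission delays do not destroy consensus or flocking, however large the bound is \cite{H,Cartabia,CP,PC}. Links may also be switched off from time to time. This is usually handled through a Persistence Excitation Condition \cite{BF,ABR}.

Cicolani, Continelli and Pignotti \cite{CCP} combined these two effects with non-universal interaction. They proved exponential consensus on every strongly connected digraph, for pair and time-dependent delays bounded by an arbitrary constant $\tau$. For large $\tau$ their decay rate has order
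\begin{equation}\label{old}
\tau^{-1}e^{-\frac12(\gamma+1)(\gamma+2)K\tau},
\end{equation}
where $\gamma$ is the depth of the digraph and $K$ is the supremum of the influence function. In \cite{CCP2} they weakened the assumptions on the digraph and on the failures, while keeping the delays bounded. Sufficient conditions are known for linear networks with unbounded delays \cite{LLC}, and for discrete-time systems with slowly growing gaps between communications \cite{Lorenz}. We are not aware of a sharp growth condition for the delays.

In this paper we ask how fast the delays in the model of \cite{CCP} may grow. Restarting the estimate of \cite{CCP} gives consensus for delays below $c\log t$ with $c$ small. We show that the logarithm is not an artifact of that proof: on every strongly connected digraph, consensus can fail when $c$ is large. Our main task is to find the critical constant. Normalize the total coupling of an agent to one. For universal interaction the constant is
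\[
1,\quad \frac43,\quad \frac32,\quad \frac85,\quad \frac{20}{13},\quad \frac{18}{11},\quad \frac{21}{13},\quad \frac85,\quad\dots\qquad\text{for } N=2,3,4,\dots,
\]
and it tends to $12/7$. On every connected regular undirected network it lies between $1$ and $12/7$. Bipartite graphs attain the first value, and good expanders approach the second. For general digraphs we only have two-sided bounds, unless each delay is asymptotic to a positive multiple of $\log t$. In that case we find the threshold exactly.

The same analysis applies to large bounded delays. The exponent $\frac12(\gamma+1)(\gamma+2)K$ in \eqref{old} can be replaced by any number larger than $\frac12(\gamma+1)K$. For universal interaction and a nonincreasing radial influence function, the optimal exponent tends to $7K/12$ as $N\to\infty$, whereas \eqref{old} gives $3K$.

Consensus fails through a resonance. Two extreme opinions are kept in transit along the links, and each agent moves back and forth between them. Splitting the agents into groups with different phases lengthens the cycle, but the members of a group slow each other down. The constant $12/7$ comes from the best compromise, which uses three or four groups. To rule out anything better we must also treat oscillations that are not periodic.

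Several tools are borrowed. We use a logarithmic change of unknown and semicontinuous limits, as in the theory of viscosity solutions \cite{BP}. The passage from winding numbers to points on a circle is familiar from graph coloring \cite{Minty,Vince}. The greatest common divisor of loop delays is known to govern synchronization in chaotic networks \cite{Kanter}, and shifting the time of a single agent is a device from \cite{LPKY}. Plateaus produced by modulated long delays were observed in a different setting in \cite{MOR}.

Section \ref{first} treats the first-order model. Section \ref{second} applies the results to the Cucker-Smale model.

\section{The first-order alignment model}\label{first}
Let $\cG$ be a strongly connected digraph without self loops on $\cV=\{1,\dots,N\}$, $N\ge2$. We write $\cN_i$ for the set of agents that transmit to $i$, and call $(i,j)$ an arc if $j\in\cN_i$. We set
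\[
N_i:=|\cN_i|,\qquad \delta:=\min_iN_i,\qquad \Delta:=\max_iN_i .
\]
The depth $\gamma$ is the largest directed distance between two vertices. The digraph is \emph{undirected} if the reverse of each arc is an arc, and \emph{regular} if $\delta=\Delta$. The interaction is \emph{universal} if $\delta=N-1$. A regular undirected graph is an \emph{$\eta$-expander} if all adjacency eigenvalues but the largest have modulus at most $\eta\Delta$.

As in \cite{CCP}, the opinions $x_i(t)\in\R^d$ satisfy, for a.e. $t>0$,
\begin{equation}\label{HK}
\dot x_i(t)=\frac1{N-1}\sum_{j\in\cN_i}\alpha_{ij}(t)\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big).
\end{equation}
The influence function $\psi:\R^d\times\R^d\to\R$ is positive, bounded and continuous. We put
\[
K:=\sup\psi,\qquad K_0:=\sup_{y\in\R^d}\psi(y,y),\qquad \kappa:=\frac{K_0}{N-1}.
\]
On a regular digraph, $\kappa\Delta$ is the total coupling mentioned above. The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable and satisfy
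\begin{itemize}
\item[\bf(PE)] there are $T,\tilde\alpha>0$ such that $\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha$ for all $t\ge0$ and all arcs.
\end{itemize}
The delays $\tau_{ij}\ge0$ are continuous. Instead of boundedness, we assume
\begin{equation}\label{growth}
\limsup_{t\to\infty}\frac{\tau_{ij}(t)}{\log t}\le c\qquad\text{for every arc }(i,j).
\end{equation}
The initial data are continuous on a compact interval $[-\tau_0,0]$ such that $t-\tau_{ij}(t)\ge-\tau_0$ for all $t\geq 0$. We denote by $D_0$ the diameter of the set of all their values. A solution \emph{reaches consensus} if
\[
d(t):=\max_{i,j}|x_i(t)-x_j(t)|\longrightarrow0 .
\]

\begin{defn}
A number $c>0$ is \emph{subcritical} if the following hold for all weights satisfying {\bf(PE)}.
\begin{itemize}
\item[(a)] Under \eqref{growth}, every solution satisfies $d(t)=O(\exp(-t^{\theta}))$ for some $\theta>0$.
\item[(b)] Given $C_0$, if $\tau$ is large enough (depending also on $T$ and $\tilde\alpha$), then every solution with delays bounded by $\tau$ and initial data bounded by $C_0$ satisfies
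\begin{equation}\label{rate}
d(t)\le2D_0\exp\big(-e^{-\tau/c}\,t\big),\qquad t\ge0 .
\end{equation}
\end{itemize}
It is \emph{supercritical} if the following hold with $\alpha_{ij}\equiv1$.
\begin{itemize}
\item[(a$'$)] There are delays satisfying \eqref{growth} and a solution that does not reach consensus.
\item[(b$'$)] For some $C_0$ and every large $\tau$, there are delays bounded by $\tau$ and a solution bounded by $C_0$ such that $d(t)\ge D_0/2>0$ at some time $t\ge e^{\tau/c}$.
\end{itemize}
\end{defn}

Our main results are the next two theorems.

\begin{thm}\label{main}
Let $\cG$ be strongly connected and let $\psi$ be positive, bounded and continuous. Every $c\in(0,c_-)$ is subcritical and every $c>c_+$ is supercritical, where $c_\pm$ may be chosen as follows.
\begin{itemize}
\item[(i)] For any $\cG$,
\[
c_-=\frac2{(\gamma+1)\kappa\Delta},\qquad c_+=\frac{2(N-1)}{N\kappa\delta}.
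\]
For a directed cycle, $c_+$ can be lowered to $c_-$.
\item[(ii)] If $\cG$ is undirected,
\[
c_-=\frac1{\kappa\Delta},\qquad c_+=\frac{12}{7\kappa\delta}.
\]
For a regular bipartite graph, $c_+$ can be lowered to $c_-$.
\item[(iii)] For each $\varepsilon\in(0,1)$ there is $\eta>0$, depending only on $\varepsilon$, such that for every $\eta$-expander
\[
c_-=(1-\varepsilon)\frac{12}{7\kappa\Delta},\qquad c_+=\frac{12}{7\kappa\Delta}.
\]
\item[(iv)] If the interaction is universal,
\[
c_-=c_+=\frac{2}{K_0(1+\xi_N)},\qquad \xi_N:=\max_{2\le m\le N}\frac{N+1-2\lceil N/m\rceil}{(m-1)(N-1)} .
\]
\end{itemize}
\end{thm}

\begin{oss}
For integers $m\ge2$ we have
\begin{equation}\label{sixth}
\frac{1-2/m}{m-1}\le\frac16,
\end{equation}
with equality for $m=3,4$. Hence $\frac16\le\xi_N\le\frac{N+6}{6(N-1)}$ for $N\ge3$, where the lower bound comes from $m=3$. So the constant in (iv) tends to $12/(7K_0)$. By Friedman's theorem \cite{Friedman}, a random regular graph of fixed degree $\Delta\ge3$ is a $2\Delta^{-1/2}$-expander with probability tending to one as $N\to\infty$. Thus (iii) covers almost all regular graphs of large degree.
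\end{oss}

Suppose now that a number $c_{ij}>0$ is given on each arc. The sums of these numbers along closed walks generate a subgroup of $\R$. If this subgroup is discrete, we write it as $\Pi\Z$ with $\Pi>0$. If it is dense, we set $\Pi=0$.

\begin{thm}\label{gcd}
Let $\cG$ and $\psi$ be as in Theorem \ref{main}, and let $c_{ij}>0$ on all arcs.
\begin{itemize}
\item[(i)] If $\kappa\delta\Pi<2$, {\bf(PE)} holds and $\tau_{ij}(t)/\log t\to c_{ij}$, then every solution reaches consensus.
\item[(ii)] If $\kappa\delta\Pi>2$, then there are delays with $\tau_{ij}(t)=c_{ij}\log t+O(1)$ as $t\to\infty$, and a solution with $\alpha_{ij}\equiv1$ that does not reach consensus.
\end{itemize}
\end{thm}

Unless $\cG$ is a directed cycle, $\Pi=0$ for almost every choice of the $c_{ij}$. For such choices the size of the $c_{ij}$ is irrelevant.

\subsection{Preliminary lemmas}
We work with scalar inequalities
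\begin{equation}\label{super}
\dot u_i(t)\ge\sum_{j\in\cN_i}w_{ij}(t)\big(u_j(t-\tau_{ij}(t))-u_i(t)\big),\qquad 0\le w_{ij}\le w ,
\end{equation}
for a.e. $t\ge t_0$. The $u_i$ are continuous, and absolutely continuous after $t_0$. We call a nonempty set $B\subset\cV$ \emph{$q$-closed} if $|\cN_i\setminus B|\le q\Delta$ for every $i\in B$. In particular, $\cV$ is $0$-closed.

\begin{lem}\label{comp}
Let $u_i\ge0$ satisfy \eqref{super}, with $t-\tau_{ij}(t)\ge t_0-\tau$. Let $B$ be $q$-closed. If $u_i\ge m\ge0$ on $[t_0-\tau,t_0]$ for all $i\in B$, then
\[
u_i(t)\ge me^{-qw\Delta(t-t_0)},\qquad i\in B,\ t\ge t_0 .
\]
For $B=\cV$ and $q=0$, no sign conditions are needed.
\end{lem}
\begin{proof}
Let $z(t)=me^{-qw\Delta(t-t_0)^+}$, and let $F(t)$ be the maximum of $(z-u_i)^+$ over $i\in B$ and over $[t_0-\tau,t]$. Suppose $i\in B$ and $u_i(t)<z(t)$. Then $u_j(t-\tau_{ij}(t))-u_i(t)$ is at least $-F(t)$ for $j\in B$, and at least $-z(t)$ for $j\notin B$. Hence $\dot z-\dot u_i\le w\Delta F$ at almost all such times. This gives $F(t)\le w\Delta\int_{t_0}^tF$, so $F=0$.
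\end{proof}

Applied to the projections $\langle x_i,v\rangle$, the lemma shows that the opinions stay in the convex hull of their initial values, as in \cite{CCP}.

A solution that contracts very slowly must keep returning close to two extreme values. The next definition describes this behavior on the time scale of the delay. One should think of $H_i^\pm$ as minus the rescaled logarithm of the distance of agent $i$ from the two extremes.

\begin{defn}
Fix a nonempty closed set $J_{ij}\subset[0,1]$ for each arc. Unless stated otherwise, $J_{ij}=[0,1]$. A \emph{pattern of height $h>0$} is a family of left-continuous functions $H_i^\pm:\R\to[0,h]$ such that $H_i^+H_i^-=0$ and, for each of the two signs:
\begin{itemize}
\item[(P1)] $H_i(t)-H_i(s)\le\frac{N_i}\Delta(t-s)$ for $s\le t$;
\item[(P2)] for every arc $(i,j)$ and every $t$, there is $s\in t-J_{ij}$ with $H_j(s)\ge H_i(t)$;
\item[(P3)] every interval $[t-1,t]$ contains a point at which some $H_i$ equals $h$;
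\item[(P4)] if $B$ is $q$-closed and $H_j\le y$ on $[s-1,s]$ for all $j\in B$, then $H_j(t)\le y+q(t-s)$ for all $j\in B$ and $t\ge s$.
\end{itemize}
\end{defn}
By (P1) and left continuity, the functions $H_i^\pm$ are upper semicontinuous.

For an integer $n\ge1$, we shall use the following conditions on a time interval $I$ and on every arc:
\begin{equation}\label{An}
\tau_{ij}\le\tau,\qquad \dist(\tau_{ij}/\tau,J_{ij})\le\frac1n,\qquad \int_{I'}w_{ij}\ge e^{-\tau/n},
\end{equation}
where $I'$ is any subinterval of $I$ of length $\tau/n$.

\begin{lem}\label{compact}
Fix the sets $J_{ij}$ and $w>0$, and assume that there is no pattern of height $h$. Then there is an integer $n$ with the following property. Let $\tau\ge n$, and let \eqref{An} hold on $I=[t_0,t_1]$, where $t_1=t_0+2n\tau$. Let $u^+$ and $u^-$ satisfy \eqref{super} on $I$, with values in $[0,1]$ and with $\max\{u_i^+,u_i^-\}=1$. Then, for at least one sign, $u_i>e^{-w\Delta h\tau}$ on $[t_1-\tau,t_1]$ for all $i$.
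\end{lem}
\begin{proof}
Suppose there is a counterexample for every $n$, with $\tau=\tau_n$. Translate time so that $I=[-n\tau_n,n\tau_n]$. For each sign, set
\[
H_i^n(t):=\min\Big\{h,\,-\frac{\log u_i(\tau_nt)}{w\Delta\tau_n}\Big\}.
\]
These continuous functions satisfy $H_i^{n,+}H_i^{n,-}=0$. On $[-n,n]$ they satisfy (P1), because $\dot u_i\ge-wN_iu_i$, and (P4), by Lemma \ref{comp}. They also satisfy (P3). Indeed, if all $H_i^n$ were below $h$ on some $[t-1,t]$, then (P4) with $B=\cV$ would keep them below $h$, and we would not have a counterexample.

From $\dot u_i\ge-w\Delta u_i+w_{ij}u_j(t-\tau_{ij})$ and \eqref{An} we get
\[
u_i(t)\ge e^{-(w\Delta+1)\tau_n/n}\min_{r\in[t-\tau_n/n,\,t]}u_j(r-\tau_{ij}(r)).
\]
So for each rescaled time $t$ and large $n$ there is $s_n$ with
\[
\dist(t-s_n,J_{ij})\le2/n,\qquad H_j^n(s_n)\ge H_i^n(t)-O(1/n).
\]

The functions $t-H_i^n(t)$ are nondecreasing. By Helly's theorem, along a subsequence, $H_i^n$ converges outside a countable set to a left-continuous function $H_i$. Comparing with an earlier time through (P1), we find
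\begin{equation}\label{usc}
\limsup_nH_i^n(t_n)\le H_i(t)\qquad\text{whenever }t_n\to t .
\end{equation}
This gives (P3) for the limit. It also shows that $H_j\le y$ on $[s-1,s]$ implies $H_j^n\le y+o(1)$ there. Hence (P1), (P2), (P4) and $H_i^+H_i^-=0$ pass to the limit outside the countable set. They extend to all times by left continuity, together with upper semicontinuity in the case of (P2). We have produced a pattern of height $h$, a contradiction.
\end{proof}

Let $D(t)$ be the diameter of the set $\{x_i(s):i\in\cV,\ t-\tau\le s\le t\}$.

\begin{prop}\label{decay}
Let $J_{ij},w,h,n$ be as in Lemma \ref{compact}. Let $\mu>w\Delta h$ and $C_0,\varrho>0$. For all large $\tau$ the following holds. Suppose that $|x_i|\le C_0$ and
\[
\dot x_i=\sum_{j\in\cN_i}\omega_{ij}(t)\big(x_j(t-\tau_{ij})-x_i\big)\quad\text{on }I=[t_0,t_1],
\]
with bounded measurable $\omega_{ij}\ge0$. Suppose that $\omega_{ij}\le w$ whenever $|x_j(t-\tau_{ij})-x_i(t)|\le\varrho$, and that \eqref{An} holds with $w_{ij}=\min\{\omega_{ij},w\}$. Then
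\begin{equation}\label{dec}
d(t_1)\le2D(t_0)\exp\big(-e^{-\mu\tau}(t_1-t_0)\big).
\end{equation}
\end{prop}
\begin{proof}
Fix $\varepsilon\in(0,1/4]$ with $8C_0\sqrt\varepsilon\le\varrho$. Take $[t,t+2n\tau]\subset I$, and write $D=D(t)$ and $D'=D(t+2n\tau)$. We claim that
\begin{equation}\label{step}
D'\le(1-\varepsilon e^{-w\Delta h\tau})D .
\end{equation}
We may assume $D'\ge(1-\varepsilon)D>0$. Let $\Omega$ be the convex hull of the values on $[t-\tau,t]$. It contains all later values. Choose two values $y,y'$ realizing $D'$, and put $v=(y-y')/D'$. Let $M$ and $m$ be the maximum and the minimum of $\langle\cdot,v\rangle$ on $\Omega$. Define
\[
U_i^+=\frac{M-\langle x_i,v\rangle}{\varepsilon D},\qquad U_i^-=\frac{\langle x_i,v\rangle-m}{\varepsilon D},\qquad u_i^\pm=\min\{1,U_i^\pm\}.
\]
Since $M-m\ge2\varepsilon D$, we have $\max\{u_i^+,u_i^-\}=1$.

If $z\in\Omega$ and $\langle z,v\rangle\ge M-\varepsilon D$, then $\langle z-y',v\rangle\ge(1-2\varepsilon)D$ and $|z-y'|\le D$. Therefore $|z-y'-Dv|^2\le4\varepsilon D^2$. Any two such points are thus within $4\sqrt\varepsilon D\le\varrho$ of each other.

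It follows that $u^+$ satisfies \eqref{super}. Almost everywhere on $\{U_i^+\ge1\}$, the left side vanishes and the right side is nonpositive. Where $U_i^+<1$, the negative terms in the equation for $U_i^+$ have $\omega_{ij}=w_{ij}$, by the previous paragraph. The other terms can only decrease when $\omega_{ij},U_j^+$ are replaced by $w_{ij},u_j^+$. The same holds for $u^-$. Lemma \ref{compact} now gives
\[
D'=\langle y-y',v\rangle\le M-m-\varepsilon De^{-w\Delta h\tau},
\]
which proves \eqref{step}. Since $D(\cdot)$ is nonincreasing, iteration yields \eqref{dec} as soon as $\varepsilon e^{-w\Delta h\tau}\ge2n\tau e^{-\mu\tau}$.
\end{proof}

\begin{oss}\label{apply}
For solutions of \eqref{HK} bounded by $C_0$, the hypotheses on the coefficients hold with any $w>\kappa$, for large $\tau$. Uniform continuity of $\psi$ on compact sets provides $\varrho$. Moreover $w_{ij}\ge\alpha_{ij}\psi_0/(N-1)$, where $\psi_0=\min_{|y|,|z|\le C_0}\psi(y,z)>0$. So {\bf(PE)} implies the last condition in \eqref{An}.
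\end{oss}

\begin{cor}\label{sub}
If there is no pattern of height $h$ with $J_{ij}=[0,1]$, then every positive $c<1/(\kappa\Delta h)$ is subcritical.
\end{cor}
\begin{proof}
Choose $w>\kappa$, $\mu>w\Delta h$ and $c'>c$ with $c'\mu<1$. Estimate \eqref{dec} with $t_0=0$ gives \eqref{rate}. Under \eqref{growth}, apply \eqref{dec} on $[t/2,t]$ with $\tau=c'\log t$. For large $t$ we obtain
\begin{equation}\label{stretched}
d(t)\le4C_0\exp\big(-\tfrac12t^{1-c'\mu}\big).\qedhere
\end{equation}
\end{proof}

\subsection{The consensus estimate}
We now bound the height of a pattern. Let $S_i^\pm=\{t:H_i^\pm(t)=h\}$. These sets are closed. By (P3) and (P2), each of them meets every closed interval of length $\gamma+1$. By (P1) and $H_i^+H_i^-=0$,
\begin{equation}\label{sep}
\dist(S_i^+,S_i^-)\ge h\Delta/N_i\ge h .
\end{equation}
So $S_i^+\cup S_i^-$ splits into maximal runs of points of one sign, which we call \emph{blocks}. Number them consecutively by $k\in\Z$, with even numbers for the sign $+$. Let $a_i^k$ and $b_i^k$ be the first and the last point of block $k$. Then
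\[
b_i^k-a_i^k\le\gamma+1,\qquad b_i^k+h\le a_i^{k+1}\le b_i^k+\gamma+1 .
\]
We put $i$ and $j$ in the same \emph{class} if, for some $m\in\Z$, we have $a_i^k=a_j^{k-2m}$ for all large $k$. After renumbering the blocks, we may assume that $m=0$ within each class.

\begin{lem}\label{blocks}
A pattern of height $h>1/2$ has at least two classes, and $2h\le\gamma+1$. The number $P:=2\limsup_{k\to\infty}a_i^k/k$ does not depend on $i$.

If $\cG$ is undirected, then $2h\le P\le2$. Moreover, there are points $\phi_i\in\R/P\Z$ such that, whenever $i$ and $j$ are adjacent and lie in different classes,
\begin{equation}\label{edge}
\dist(\phi_i,\phi_j)\ge P-1,\qquad b_i^k\le b_i^{k-2}+2\quad\text{for large }k .
\end{equation}
\end{lem}
\begin{proof}
Fix an arc $(i,j)$. Call $l\equiv k\pmod2$ a \emph{source} of $k$ if there are $t$ in block $k$ of $i$ and $s$ in block $l$ of $j$ with $0\le t-s\le1$. By (P2), each $k$ has a source.

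Let $l$ be a source of $k$ and $l'$ a source of $k+1$, with associated times $t,s$ and $t',s'$. Then $l'>l$. Otherwise $l'<l$ by parity, and we would get
\[
s'\le s-h\le t-h\le t'-2h<t'-1 .
\]
Let $\pi_{ij}(k)$ be the largest source of $k$. We have shown that the even integer $\pi_{ij}(k)-k$ is nondecreasing in $k$. Also,
\begin{equation}\label{near}
|a_j^{\pi_{ij}(k)}-a_i^k|\le\gamma+2 .
\end{equation}
Compose these maps along a closed walk that starts with $(i,j)$. By \eqref{near} and \eqref{sep}, the composition changes $k$ by a bounded amount. This change is a sum of nondecreasing functions of $k$, one of which is $\pi_{ij}(k)-k$. Hence $\pi_{ij}(k)=k-2m_{ij}$ for some integer $m_{ij}$ and all large $k$.

Every source of $k$ exceeds $\pi_{ij}(k-1)$, so the source is unique for large $k$. Applying (P2) at $a_i^k$ and at $b_i^k$, we obtain
\begin{equation}\label{ab}
a_j^{k-2m_{ij}}\le a_i^k,\qquad b_i^k\le b_j^{k-2m_{ij}}+1 .
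\end{equation}
By \eqref{near}, $P$ does not depend on $i$. By \eqref{sep}, $P\ge2h$.

For a closed walk $W$ of length $|W|$, let $m(W)$ be the sum of the $m_{ij}$ along it. Chaining the inequalities \eqref{ab} gives
\begin{equation}\label{wind}
m(W)\ge0,\qquad P\,m(W)\le|W| .
\end{equation}
If $m(W)=0$, the first inequality in \eqref{ab} is an equality all along $W$. In that case $W$ stays in one class.

If there were only one class, then for large $k$ the open interval $(\max_ib_i^{k-2},a_1^k)$ would meet no block of the sign of block $k$. Its length is at least $2h>1$, contrary to (P3). So some arc joins two classes. It lies on a closed walk with $|W|\le\gamma+1$ and $m(W)\ge1$. Hence $2h\le P\le\gamma+1$.

Now let $\cG$ be undirected. By \eqref{wind}, the arc costs $1-Pm_{ij}$ have nonnegative sums on closed walks. Let $\phi_i$ be the least cost of a walk from $i$ to the vertex $1$. Then $\phi_i-\phi_j+Pm_{ij}\le1$ on every arc. Let $i,j$ be adjacent and in different classes. Since $P>1$, \eqref{wind} forces $m_{ij}+m_{ji}=1$ and $P\le2$. Using both arcs between $i$ and $j$, we get
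\[
P-1\le\phi_i-\phi_j+Pm_{ij}\le1 .
\]
This and \eqref{ab} give \eqref{edge}.
\end{proof}

The next lemma is the main step. It measures how much the agents of one class slow each other down.

\begin{lem}\label{class}
Let $\cG$ be undirected, consider a pattern of height $h>1/2$, and put $\xi=2h-1$. Let $B$ be a connected $q$-closed subset of a class, with $0\le q\le1$. Then
\begin{equation}\label{c0}
\xi\le2q .
\end{equation}
Assume in addition that $p:=2q-1\ge0$ and that some agent of $B$ has a neighbor in another class. Then
\begin{equation}\label{c1}
\xi\le p(P-1)\quad\text{if }p\ge\tfrac14,\qquad\qquad \xi\le\frac{1+4p}{9-4p}\quad\text{if }p\le\tfrac14 .
\end{equation}
\end{lem}
\begin{proof}
Throughout, $k$ is large. Let $a^k$ be the common value of $a_j^k$ for $j\in B$. Write $H_j^k$ for $H_j^+$ if $k$ is even, and for $H_j^-$ if $k$ is odd. Define
\[
z_k:=\sup\{t\le a^k:\ H_j^{k-1}(t)>0\text{ for some }j\in B\}.
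\]
For $j\in B$ we have $a^{k-1}\le b_j^{k-1}\le z_k\le a^k-h$. Set
\[
L_k=a^k-z_k,\qquad G_k=z_{k+1}-z_k,\qquad l_k=\min\{L_k,1\},\qquad g_k=(G_k-1)^+ .
\]
Since $h\le1$, we have $h\le l_k\le L_k\le G_k$ and $l_k+g_k\le G_k$.

\emph{Step 1.} We prove that
\begin{equation}\label{rec}
h\le qL_k+(1-q)R_k,\qquad\text{where }R_k:=1-l_{k-1}+qg_{k-1}.
\end{equation}
For $j\in B$, the function $H_j^k$ vanishes on $(z_{k-1},a^{k-1}]$. By (P1), $H_j^k(t)\le(t-a^{k-1})^+$ for $t>z_{k-1}$. Apply (P4) and let $s\downarrow z_{k-1}+1$. This gives
\[
H_j^k\le R_k\quad\text{on }(z_{k-1},t^*],\qquad t^*:=z_{k-1}+1+g_{k-1}=\max\{z_{k-1}+1,z_k\}.
\]
If $R_k\ge h$, then \eqref{rec} follows from $L_k\ge h$. Otherwise take $y\in(R_k,h)$. Let $t_j\in(t^*,a^k]$ be the first time after $z_{k-1}$ at which $H_j^k\ge y$. It exists by upper semicontinuity.

If $i,j\in B$ are adjacent, then (P2) and $t_i-1>z_{k-1}$ give $t_j\le t_i$. As $B$ is connected, all the $t_j$ equal a common time $t'$. By left continuity, $H_j^k\le y$ on $[t'-1,t']$ for all $j\in B$. So (P4) yields
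\[
h\le y+q(a^k-t').
\]
By the definition of $z_k$, for some $j\in B$ the function $H_j^k$ vanishes at times $t\le z_k$ arbitrarily close to $z_k$. For this $j$, (P1) gives $y\le H_j^k(t')\le t'-z_k$. Therefore $h\le y+q(L_k-y)$. Letting $y\downarrow R_k$ proves \eqref{rec}.

We denote by a bar the limit of Ces\`aro means, along a subsequence on which the means of $l_k$, $g_k$ and $G_k$ all converge. Since $z_k\le a^k$, we have $\bar G\le P/2\le1$. From \eqref{rec} we get $h\le1-h+q(G_k+G_{k-1})$. Averaging gives \eqref{c0}.

\emph{Step 2.} Now let $i\in B$ have a neighbor in another class. By \eqref{edge},
\begin{equation}\label{two}
G_{k-1}+L_k=a^k-z_{k-1}\le b_i^k-b_i^{k-2}\le2 .
\end{equation}
We claim that $L_k$ may be replaced by $l_k$ in \eqref{rec}. This is clear if $h\le q$, because $R_k\ge0$. If $h>q$, we show that $L_k\le1$ for all large $k$. Indeed, $L_{k-1}>1$ would imply $R_k=qg_{k-1}$ and, by \eqref{two}, $L_k\le1-g_{k-1}$. Then \eqref{rec} would give $h\le q$. Thus, in both cases,
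\[
h\le ql_k+(1-q)(1-l_{k-1})+q(1-q)g_{k-1}.
\]

\emph{Step 3.} Average this inequality, and use $\bar l\le P/2-\bar g$ and $q(1-q)\le1/4$. We find
\[
\xi\le p(2\bar l-1)+\tfrac12\bar g\le p(P-1)+\big(\tfrac12-2p\big)\bar g .
\]
This proves \eqref{c1} for $p\ge1/4$. By \eqref{two}, $G_k\in[h,2-h]$, and on this interval $(G-1)^+\le(G-h)/2$. Hence $\bar g\le(1-h)/2=(1-\xi)/4$. For $p\le1/4$ we obtain $\xi\le p+(1-4p)(1-\xi)/8$, which is the second bound in \eqref{c1}.
\end{proof}

\begin{prop}\label{complete}
If the interaction is universal, every pattern has height at most $(1+\xi_N)/2$.
\end{prop}
\begin{proof}
Let $h>1/2$, and let $m\ge2$ be the number of classes. Choose one agent in each class. Then \eqref{edge} gives $m(P-1)\le P$, that is, $P-1\le1/(m-1)$. The largest class has at least $\lceil N/m\rceil$ agents. So Lemma \ref{class} applies to it with
\[
q=\frac{N-\lceil N/m\rceil}{N-1},\qquad p=\frac{N+1-2\lceil N/m\rceil}{N-1}\ge0 .
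\]
If $m\ge3$ or $N\in\{2,4\}$, then $p\ge1/3$, and so $\xi\le p/(m-1)\le\xi_N$.

Let $m=2$. If $N$ is odd, then $p=0$ and $\xi\le1/9<\xi_N$. If $N\ge6$ is even, then $p=1/(N-1)$ and $\xi\le(N+3)/(9N-13)$. For $N\ge12$ this is less than $1/6\le\xi_N$. For $N=6,8,10$ it equals $\frac9{41},\frac{11}{59},\frac{13}{77}$. These numbers are smaller than $\frac3{10},\frac5{21},\frac7{36}$, respectively, which are the terms with index $N/2$ in the maximum defining $\xi_N$.
\end{proof}

For expanders we use the mixing lemma \cite[Lemma 2.5]{HLW}. It states that in an $\eta$-expander, for all $X,Y\subset\cV$, the number $e(X,Y)$ of arcs in $X\times Y$ satisfies
\begin{equation}\label{mix}
\Big|e(X,Y)-\frac{\Delta|X||Y|}N\Big|\le\eta\Delta\sqrt{|X||Y|}.
\end{equation}

\begin{prop}\label{expander}
For every integer $M\ge12$ there is $\eta>0$ such that, on any $\eta$-expander, every pattern has height at most $\frac7{12}+\frac5{2M}$.
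\end{prop}
\begin{proof}
We take $\eta$ small in terms of $M$ only, and put $\zeta=3M\eta+3\eta^{2/3}$. Call a set of agents \emph{large} if it has more than $\eta N$ elements. By \eqref{mix}, any two large sets are joined by an arc. Taking $X=Y$ to be a single vertex, we also get $\eta N\ge1$.

We may assume $\xi=2h-1>1/6$, so that $P-1>1/6$. Divide $\R/P\Z$ into $M$ sectors of length $P/M\le1/6$, and place agent $i$ at $\phi_i$. Call \emph{part} the set of agents of one class in one sector. By \eqref{edge}, no arc joins two different parts of the same sector. So a sector has at most one large part. Its parts that are not large contain at most $3\eta N$ agents in total, since otherwise they could be grouped into two large sets.

Let $m\in[1,M]$ be the number of classes that have a large part. One of these classes, say $C$, has density
\[
\theta:=|C|/N\ge(1-3M\eta)/m .
\]
If $m\ge2$, choose a large part in each of the $m$ classes. Any two of these parts are joined by an arc, so the midpoints of their sectors are at distance at least $P-1-P/M$. Hence $m(P-1-P/M)\le P$, which gives
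\begin{equation}\label{Pm}
P-1\le\frac1{m-1}+\frac4M .
\end{equation}

Remove agents from $C$ one at a time, as long as some remaining agent has fewer than $(\theta-3\eta^{2/3})\Delta$ remaining neighbors in $C$. Suppose that the set $X$ of removed agents reaches the size $\lceil\eta^{2/3}N\rceil\le2\eta^{2/3}N$. Then $e(X,C\setminus X)<(\theta-3\eta^{2/3})\Delta|X|$. On the other hand, \eqref{mix} gives
\[
e(X,C\setminus X)\ge\Delta|X|\Big(\theta-2\eta^{2/3}-\eta\sqrt{N/|X|}\Big)\ge(\theta-3\eta^{2/3})\Delta|X| .
\]
So the process stops earlier, and leaves a nonempty set. Let $B$ be a connected component of this set.

Each agent of $B$ has at least $(1/m-\zeta)\Delta$ neighbors in $B$. Thus $B$ is $q$-closed with $q=1-1/m+\zeta\le1$. By \eqref{mix} with $X=Y=B$, we have $|B|/N\ge1/m-\zeta-\eta>\eta$. So $B$ is large, and if $m\ge2$ it has a neighbor in another class.

We now apply Lemma \ref{class}. If $m=1$, then $\xi\le2\zeta$. If $m=2$, then $\xi\le(1+8\zeta)/(9-8\zeta)$. For small $\eta$, both contradict $\xi>1/6$. Hence $m\ge3$, and \eqref{c1}, \eqref{Pm} and \eqref{sixth} give
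\[
\xi\le\Big(1-\frac2m+2\zeta\Big)\Big(\frac1{m-1}+\frac4M\Big)\le\frac16+\zeta+\frac4M\le\frac16+\frac5M .\qedhere
\]
\end{proof}

\subsection{Lack of consensus}
All our counterexamples come from one construction.

\begin{prop}\label{constr}
Let $c,P>0$ and $\phi_1,\dots,\phi_N\in\R$. For each arc, let $c_{ij}\in[0,c]$ satisfy $c_{ij}\equiv\phi_i-\phi_j\pmod P$. Assume that every agent $i$ has at least $\delta'$ arcs $(i,j)$ with $c_{ij}>0$, where $0<\delta'\le\delta$. Put $\nu(r)=\delta'$ for $r<P-c$ and $\nu(r)=\delta$ otherwise. Assume that
\begin{equation}\label{Y}
Y:=\kappa\int_0^{P/2}\nu(r)\,dr>1 .
\end{equation}
\begin{itemize}
\item[(i)] If the $\phi_i$ are not all congruent modulo $P$, then $c$ is supercritical.
\item[(ii)] If all $c_{ij}$ are positive, then consensus fails for some solution with $\alpha_{ij}\equiv1$ and $\tau_{ij}(t)=c_{ij}\log t+O(1)$.
\end{itemize}
\end{prop}
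\begin{proof}
Choose $w\in(0,\kappa)$ and $\theta\in(0,1)$ such that the function $y(r):=\theta w\int_r^{P/2}\nu$ satisfies $y_0:=y(0)>1$. Choose a nondegenerate segment in $\R^d$ such that $\psi\ge(N-1)w$ on all pairs of its points. Solutions with initial values in this segment stay there. Let $X_i\in[0,1]$ be the affine coordinate of $x_i$ on it. With $\alpha_{ij}\equiv1$, the coefficients $w_{ij}$ of \eqref{HK} satisfy $w_{ij}\ge w$ and $\sum_jw_{ij}\le K$.

\emph{The delays.} We treat together the two cases
\[
\lambda(t)=\log(t_1+t^+)\qquad\text{and}\qquad\lambda(t)\equiv\tau/c,
\]
with $t_1$, respectively $\tau$, large. Introduce the time $s=\int_0^tdt'/\lambda(t')$, and let a prime on a function denote $d/ds$. Then $0\le\lambda'\le1$.

For $s\in(\phi_i+(k-1)P/2,\ \phi_i+kP/2]$, the \emph{target} of agent $i$ is $1$ if $k$ is even and $0$ if $k$ is odd. On this interval put
\[
r_i(s)=\phi_i+kP/2-s,\qquad f_i(s)=e^{-\lambda y(r_i(s))},
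\]
and let $u_i(s)$ be the distance of $X_i$ from its target. Fix $A$ with $e^{cy_0-\theta w\delta'A}\le(1-\theta)/2$. At time $s$, agent $i$ reads the state that $j$ had at time
\[
\sigma_{ij}(s)=\begin{cases}
s-c_{ij}+\min\{r_i,A/\lambda\},& c_{ij}>0,\\
s+r_i-P,& c_{ij}=0,\ r_i\ge P-c,\\
s,& c_{ij}=0,\ r_i<P-c .
\end{cases}
\]
For large $\lambda$ we have $\sigma_{ij}\in[s-c,s]$. The target of $j$ at time $\sigma_{ij}$ equals that of $i$ at time $s$. In the three cases, $r_j(\sigma_{ij})$ equals $(r_i-A/\lambda)^+$, $0$ and $r_i$, respectively.

In the original time, the delays are $\tau_{ij}=\int_{\sigma_{ij}}^s\lambda\le c\lambda$. When $c_{ij}>0$, they satisfy $|\tau_{ij}-c_{ij}\lambda|\le A+c^2$. They have isolated jumps. We remove these by linear interpolation on a union $Z$ of short $t$-intervals, of total length at most $1/(32K)$. The bound $\tau_{ij}\le c\lambda$ persists by concavity of $\lambda$ on $t\ge0$. So does $\tau_{ij}=c_{ij}\lambda+O(1)$ when $c_{ij}>0$.

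For $s\in[-c,0]$ we prescribe $u_i=2r_if_i/P$. This defines continuous initial data in the segment. A solution exists by Peano's theorem for retarded equations, and it is global because it stays in the segment.

\emph{The estimate.} Let $E=0$ for $t\le0$, and
\[
E=Ke^{cy_0}\int_0^te^{-y_0\lambda(t')}dt'+2K\,|Z\cap[0,t]|\qquad\text{for }t\ge0 .
\]
We claim that
\begin{equation}\label{track}
u_i\le f_i+E .
\end{equation}
For large $\lambda$, between two changes of target,
\[
-f_i'\le(\theta w\nu(r_i)\lambda+y_0)f_i\le\tfrac{1+\theta}2w\nu(r_i)\lambda f_i\le K\lambda .
\]
The value of $\lambda$ at $\sigma_{ij}$ is at least its value at $s$ minus $c$. So the arcs of the first two kinds satisfy
\[
f_j(\sigma_{ij})\le e^{cy_0}\big(e^{-\theta w\delta'A}f_i+e^{-y_0\lambda}\big)\le\tfrac{1-\theta}2f_i+e^{cy_0-y_0\lambda}.
\]
There are at least $\nu(r_i)$ such arcs. On those of the third kind, $f_j(\sigma_{ij})=f_i$. Therefore
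\begin{equation}\label{barrier}
\lambda\sum_{j\in\cN_i}w_{ij}\big(f_j(\sigma_{ij})-f_i\big)\le f_i'+E' .
\end{equation}

Let $F(s)$ be the supremum of $(u_i-f_i-E)^+$ over all $i$ and all times up to $s$. Outside $Z$ we have $u_i'=\lambda\sum_jw_{ij}(u_j(\sigma_{ij})-u_i)$. Where $u_i>f_i+E$, inequality \eqref{barrier} and the monotonicity of $E$ give $(u_i-f_i-E)'\le K\lambda F$. On $Z$ the same derivative is nonpositive, since $u_i'\le K\lambda$. Finally, \eqref{track} holds for $s\le0$. It also holds for the right limits at each change of target, where $f_i=1$. Hence $F(s)\le\int_0^sK\lambda F$, so $F=0$ and \eqref{track} is proved.

Since $y_0>1$, in the logarithmic case $E\le1/8$ for all $t$, provided $t_1$ is large. In the constant case, $E\le1/8$ for $t\le2e^{\tau/c}$, provided $\tau$ is large.

\emph{Proof of (i).} Two agents $i,j$ with incongruent phases have opposite targets at some $s_0$, and hence at all times $s_0+kP$. At these times $f_i,f_j\le1/8$, if $\lambda$ is large. By \eqref{track}, $|X_i-X_j|\ge1/2$ there, as long as $E\le1/8$. The two choices of $\lambda$ give (a$'$) and (b$'$).

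\emph{Proof of (ii).} Fix $A'$ with $e^{-\theta w\delta'A'}\le1/8$, and take the logarithmic $\lambda$ with $t_1$ large. If agent $1$ changes target at time $t$, then $f_1\le1/8$ at both $t$ and $t+A'$. So $|X_1(t+A')-X_1(t)|\ge1/2$ along a sequence $t\to\infty$.

Replace $x_1(t)$ by $x_1(t+A')$, keep the other agents, and extend the initial data to the left by constants. This gives another solution of \eqref{HK}, with delays $\tau_{1j}(t+A')-A'\ge0$ and $\tau_{j1}(t)+A'$ on the arcs at agent $1$. If both solutions reached consensus, comparison with agent $2$ would give $x_1(t+A')-x_1(t)\to0$. So one of them does not.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{main}]
The values of $c_-$ follow from Corollary \ref{sub}. The required bounds on the height are given by Lemma \ref{blocks} for (i) and (ii), by Proposition \ref{expander} for (iii), and by Proposition \ref{complete} for (iv).

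For $c_+$, split the agents into groups $1,\dots,m$, with $m\ge2$, so that each agent $i$ has at least $\delta'\in(0,\delta]$ elements of $\cN_i$ outside its own group. Give group $k$ the phase $kc/(m-1)$, and put $P=mc/(m-1)$. Modulo $P$, the phase difference between two distinct groups lies in $(0,c]$. By Proposition \ref{constr}, $c$ is supercritical if
\[
Y=\kappa c\,\frac{(m-2)\delta+2\delta'}{2(m-1)}>1 .
\]
We use the following partitions.
\begin{itemize}
\item For any digraph, take singletons. Then $m=N$, $\delta'=\delta$ and $Y=\kappa\delta cN/(2(N-1))$.
\item For a bipartite graph, take its two sides. Then $m=2$, $\delta'=\delta$ and $Y=\kappa\delta c$.
\item For an undirected graph, follow \cite{Lovasz} and take three groups with the fewest internal edges. Each agent has at most a third of its neighbors in its own group, since otherwise moving it would improve the partition. So $\delta'=2\delta/3$ is allowed, and $Y=7\kappa\delta c/12$.
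\item For universal interaction, take groups of size at most $\lceil N/m\rceil$. Then $\delta'=N-\lceil N/m\rceil$, and the best $m$ gives $Y=K_0c(1+\xi_N)/2$.
\end{itemize}
Finally, on a directed cycle take $c_{ij}=c$ on every arc and $P=Nc=(\gamma+1)c$. Then $Y=(\gamma+1)\kappa c/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gcd}]
(i) Fix $c>\max c_{ij}$, and consider a pattern of height $h$ with $J_{ij}=\{c_{ij}/c\}$. Choose $i$ with $N_i=\delta$, and points $t^\pm\in S_i^\pm$. Let $\Sigma$ be the set of sums of the numbers $c_{jk}/c$ along closed walks through $i$. By (P2), $t^\pm-\Sigma\subset S_i^\pm$.

Any closed walk can be attached to one that visits all vertices. Hence $\Sigma-\Sigma$ is the group generated by the sums along all closed walks, and \eqref{sep} gives
\[
\frac{h\Delta}\delta\le\dist(t^+-t^-,\Sigma-\Sigma)\le\frac\Pi{2c}.
\]
As $\kappa\delta\Pi<2$, we can choose $h>\delta\Pi/(2c\Delta)$, $w>\kappa$ and $\mu>w\Delta h$ with $c\mu<1$. There is no pattern of this height. For large $t$, Proposition \ref{decay} and Remark \ref{apply} apply on $[t/2,t]$ with $\tau=c\log t$. They give \eqref{stretched} with $c'=c$.

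(ii) Let $\phi_i$ be the sum of the $c_{jk}$ along a walk from $i$ to the vertex $1$. All closed walks have sums in $\Pi\Z$, so $c_{ij}\equiv\phi_i-\phi_j\pmod\Pi$. Apply Proposition \ref{constr}(ii) with $P=\Pi$, $c=\max c_{ij}$ and $\delta'=\delta$. Here $Y=\kappa\delta\Pi/2>1$.
\end{proof}

\section{The second-order alignment model}\label{second}
We now consider the Cucker-Smale model of \cite{CCP},
\begin{equation}\label{CS}
\begin{cases}
\dot x_i(t)=v_i(t),\\[1mm]
\dot v_i(t)=\displaystyle\frac1{N-1}\sum_{j\in\cN_i}\alpha_{ij}(t)\,\tilde\psi\big(|x_i(t)-x_j(t-\tau_{ij}(t))|\big)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),
\end{cases}
\end{equation}
with continuous initial data. The function $\tilde\psi:[0,\infty)\to\R$ is positive, bounded and continuous, and $\tilde K:=\sup\tilde\psi$. Let $d_X(t)$ and $d_V(t)$ be the diameters of the positions and of the velocities. A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$.

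\begin{thm}\label{flock}
Let $\cG$ be strongly connected. Let $c_\pm$ be as in any applicable case of Theorem \ref{main}, with $K_0$ replaced by $\tilde K$.
\begin{itemize}
\item[(i)] For each $c\in(0,c_-)$ there is $\beta>0$, depending only on $\cG$, $\tilde K$ and $c$, with the following property. If $\inf_{r\ge0}(1+r)^\beta\tilde\psi(r)>0$, and {\bf(PE)} and \eqref{growth} hold, then every solution of \eqref{CS} flocks.
\item[(ii)] If $c>c_+$, then flocking fails for $\tilde\psi\equiv\tilde K$, $\alpha_{ij}\equiv1$, some delays satisfying \eqref{growth} and some initial data.
\end{itemize}
\end{thm}
\begin{proof}
(i) Put $w=\tilde K/(N-1)$. By Section \ref{first}, we can choose $h$, $\mu>w\Delta h$ and $c'>c$ such that $c'\mu<1$ and there is no pattern of height $h$. Let $n$ be given by Lemma \ref{compact}, and set $\beta=c'/(2n)$.

As in \cite{CCP2}, we start from a linear bound on the positions. By Lemma \ref{comp} the velocities are bounded, say by $C_0$. So all distances that occur in \eqref{CS} up to time $t$ are $O(t)$.

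Put $\tau=c'\log t$, with $t$ large. The coefficients of the velocity equation are at most $w$. By {\bf(PE)}, their integrals over any subinterval of $[t/2,t]$ of length $\tau/n\ge T$ are at least a positive constant times $t^{-\beta}$. This exceeds $e^{-\tau/n}=t^{-2\beta}$. Proposition \ref{decay}, applied to the velocities on $[t/2,t]$, gives
\[
d_V(t)\le4C_0\exp\big(-\tfrac12t^{1-c'\mu}\big).
\]
Hence $d_V\to0$, and $d_X(t)\le d_X(0)+\int_0^\infty d_V<\infty$.

(ii) For constant $\tilde\psi$, the velocities solve \eqref{HK} with $\psi\equiv\tilde K$. So Theorem \ref{main} applies.
\end{proof}

\begin{oss}
Lemma \ref{compact} is proved by compactness. We therefore have no explicit value for $\beta$, nor for the size of $\tau$ from which \eqref{rate} holds. Theorem \ref{flock} does not determine the critical growth of the delays for a given decaying influence function.
\end{oss}

\begin{thebibliography}{99}
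\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Consensus and flocking under communication failure, arXiv:2407.10306.
\bibitem{BP} G. Barles and B. Perthame, Exit time problems in optimal control and vanishing viscosity method, \emph{SIAM J. Control Optim.} 26 (1988).
\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker-Smale systems, arXiv:1904.01368.
\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures, arXiv:2407.06647.
\bibitem{CCP2} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263.
\bibitem{CP} E. Continelli and C. Pignotti, Consensus for Hegselmann-Krause type models with time variable time delays, \emph{Math. Methods Appl. Sci.} 46 (2023).
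\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007).
\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008).
\bibitem{H} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann-Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021).
\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002).
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006).
\bibitem{Kanter} I. Kanter et al., Synchronization of unidirectional time delay chaotic networks and the greatest common divisor, arXiv:1012.0990.
\bibitem{LLC} X. Liu, W. Lu and T. Chen, Consensus of multi-agent systems with unbounded time-varying delays, \emph{IEEE Trans. Automat. Control} 55 (2010).
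\bibitem{Lorenz} J. Lorenz, Convergence to consensus in multiagent systems and the lengths of inter-communication intervals, arXiv:1101.2926.
\bibitem{Lovasz} L. Lov\'asz, On decomposition of graphs, \emph{Studia Sci. Math. Hungar.} 1 (1966).
\bibitem{LPKY} L. L\"ucken, J. P. Pade, K. Knauer and S. Yanchuk, Reduction of interaction delays in networks, arXiv:1206.1170.
\bibitem{Minty} G. J. Minty, A theorem on $n$-coloring the points of a linear graph, \emph{Amer. Math. Monthly} 69 (1962).
\bibitem{MOR} D. M\"uller, A. Otto and G. Radons, Laminar chaos, \emph{Phys. Rev. Lett.} 120 (2018).
\bibitem{PC} A. V. Proskurnikov and G. C. Calafiore, Delay robustness of consensus algorithms: continuous-time theory, \emph{IEEE Trans. Automat. Control} 68 (2023), 5301--5316.
\bibitem{Cartabia} M. Rodriguez Cartabia, Cucker-Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022).
\bibitem{Vince} A. Vince, Star chromatic number, \emph{J. Graph Theory} 12 (1988).
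\end{thebibliography}
\end{document}
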